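# Polynomial-Size Branch-and-Cut Proofs with Gomory Cuts in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that branching on variables, combined with Gomory fractional cuts read from single rows of feasible simplex tableaux, proves the infeasibility of any bounded pure integer program with a fixed number of variables using polynomially many nodes. The method is allowed to choose its bases, rows and branchings, to branch on the slacks of the original inequalities, and to drop and reinstate cuts. For an infeasible knapsack equation with a fixed number $n$ of variables and coefficients at most $\Delta$, it needs $O((\log 2\Delta)^{n-1})$ nodes. If Gomory mixed-integer cuts are used instead, with their slacks treated as continuous, a class of decomposable knapsacks requires exponentially many nodes, already for $n=2$.

**Keywords:** integer programming, knapsack problem, branch-and-cut proofs, Gomory cuts.

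## 1 Introduction

Integer programming solvers establish infeasibility by branching on variables and adding cuts derived from the simplex tableau. The theory of fixed dimension uses other tools: Lenstra's algorithm [14] runs in polynomial time by branching on hyperplanes found through basis reduction. The difference is visible on a single equation. Krishnamoorthy [12] counted the nodes that branch-and-bound (B&B) needs for an infeasible knapsack. For the decomposable instances of Aardal and Lenstra [1], with coefficients $a=pM+r$, his count grows as $M^{n-1}$. This is exponential in the input length even for fixed $n$, although branching on the hyperplane $px$ settles such instances easily [13]. He left open how cutting planes would enter the count.

Much is known when the direction of each cut may be chosen freely. Cook, Coullard and Turán [5] showed that an integer-infeasible polytope has a Chvátal–Gomory refutation whose length is bounded by a function of the dimension (see also [7]). Bhardwaj and Narayanan [3] obtained polynomial-size split proofs of the integer hull in fixed dimension. Basu et al. [2] compared branching and cutting for various families of disjunctions, and Gläser and Pfetsch [9] gave lower bounds for arbitrary disjunctions in growing dimension.

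With free directions, one can simply write down the hidden vector $p$. A tableau offers much less, namely one cut for each fractional basic variable [10]. These cuts are in general weaker than the Chvátal–Gomory cuts [6], and Gomory's lexicographic method can need exponentially many of them in fixed dimension [17]. We know of no earlier polynomial bound in fixed dimension for a method confined to variable branching and single tableau rows.

In this paper we prove such a bound (Theorem 4.1). It holds for every bounded, integer-infeasible pure integer program, provided that the method may choose among feasible bases and may drop and reinstate cuts. On decomposable knapsacks, the count $M^{n-1}$ falls to $(\log M)^{n-1}$. The Gomory mixed-integer (GMI) cut dominates the fractional cut from the same row. Yet GMI cuts with continuous slacks leave the count exponential on a class of these knapsacks (Theorem 5.1 and Corollary 5.2).

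The reason is that the slack of a fractional cut is an integer variable, whose row can produce further cuts. Gomory [11] observed that the cuts obtained from all integer combinations of the rows at a vertex form a finite abelian group. A tableau displays only generators of this group. We show that a cut, a pivot and a second cut perform a *subtraction* in the group, and that a few branchings then restore the original basis. Repeated doubling can therefore reach the hyperplanes that Lenstra's algorithm would use. Applying successive cuts along one edge goes back to Martin's Euclidean method [15]. Our last phase is Gomory's lexicographic argument, organized as in [5]. The choices are guided by basis reduction, so the result describes the proofs available to branch-and-cut and is not a faster algorithm.

We first describe the method precisely.

## 2 Linear programming-based branch-and-cut

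We write a bounded pure integer program as

$$P=\{x\in\mathbb R^n \mid b^-\le Ax\le b^+\},\qquad \text{Is } P\cap\mathbb Z^n=\emptyset\,? \tag{1}$$

Here $A\in\mathbb Z^{m\times n}$, its first $n$ rows form the identity, and $b^-,b^+\in\mathbb Z^m$. We call all the components of $Ax$ *variables*, so an inequality constraint carries its own integer variable. A variable is *fixed* if its two bounds coincide. The equations of the fixed variables define an affine space $E$, of dimension $d$. Let $\Delta$ be the largest absolute value of a subdeterminant of $A$, and put $L=\log_2(2\Delta)$.

A *form* is an affine function with integer coefficients, regarded as a function on $E$. The *bound slacks* are the forms $A_ix-b_i^-$ and $b_i^+-A_ix$. We identify a cut $\rho\ge0$ with its slack $\rho$. A *basis* of an LP is a set of $d$ of its slacks $s_1,\dots,s_d$ that are affine coordinates on $E$; these are the nonbasic variables. The basis is *feasible* if the point $s=0$ satisfies the LP.

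Every other slack has a tableau row $h=h_0+\sum_jh_js_j$. If $h_0\notin\mathbb Z$, the Gomory fractional cut with *source* $h$ is

$$\rho=\sum_j\{-h_j\}s_j-\{h_0\}=\sum_j\lceil h_j\rceil s_j+\lfloor h_0\rfloor-h\ \ge 0, \tag{2}$$

where $\{\cdot\}$ denotes the fractional part. The second expression shows that $\rho$ is again a form.

Each node of the following method has bounds and a *pool*, which holds the cuts generated at its ancestors.

**Branch-and-cut with Gomory cuts (BCGom)**

- *Step 1. Initialization.* Create a node with the bounds of $P$ and an empty pool.
- *Step 2. Examine node.* Take an open node, and form an LP from its bounds and any subset of its pool. If this LP is empty, close the node. Otherwise perform Step 3 or Step 4.
- *Step 3. Branching.* Choose a variable $A_ix$ and an integer $k$. Create two children, with $A_ix\le k$ and $A_ix\ge k+1$ respectively.
- *Step 4. Cutting.* Choose a feasible basis of the LP and a slack of the LP that is fractional there. Create one child, with the cut (2) added to its pool.

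A *proof* is a run that closes all its leaves, and its *size* is the number of nodes. Thus every cut is counted. Slacks of cuts may serve as sources, but are never branched on. If all constraints other than the bounds on $x$ are equations, our proofs branch only on $x_1,\dots,x_n$.

## 3 Adding cuts in the group of a vertex

Fix a node with $d\ge1$ and a feasible basis $s_1,\dots,s_d$ of bound slacks. To *push* a bound slack $s$ that is not constant on $E$ is to branch on $s\le0$ or $s\ge1$, and to continue in the second child. The first child has a new fixed variable and will be handled by induction in Section 4. The *cost* of a procedure is its number of pushes and cuts.

We keep $s_1,\dots,s_d$ as coordinates. After some pushes their bounds read $s_j\ge K_j$, and we call the integer vector $K$ the *corner*. *Edge $i$* is the ray from the corner along which only $s_i$ increases. All vertices used below lie on these edges, within distance $2L$ of the corner. In this section we assume that they satisfy the remaining bounds. Lemma 4.2 will ensure this.

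The *coefficients* of a form $h=h_0+\sum h_js_j$ are $h_1,\dots,h_d$. The form is *reduced* if they lie in $[0,1)$. Its *class* is
$$[h]=(h_0,\dots,h_d)\bmod 1.$$
The classes form a group $G$ with *generators* $[x_1],\dots,[x_n]$. By Cramer's rule, $DG=0$ for some positive integer $D\le\Delta$. Every class contains a reduced form, unique up to adding an integer.

For $g\in G$ we represent the coordinates $g_j$ in $[0,1)$. The *support* of $g$ is $\{j\ge1\mid g_j\ne0\}$. We put $\|g\|=\max_{j\ge1}\|g_j\|$, where $\|\alpha\|$ is the distance from $\alpha$ to the nearest integer.

A slack is *stored* if it is a bound slack, or a pooled cut implied by the current bounds. It can then be included in the LP at any time without affecting feasibility. A class $g$ is *available* if slacks of classes $g$ and $-g$ are both stored. The generators are available, since each $x_j$ has a lower and an upper bound.

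We use two kinds of cuts.

*At the corner.* A stored source $h$ with $h(K)\notin\mathbb Z$ gives the reduced form of class $-[h]$ whose value at $K$ lies in $(-1,0)$.

*On an edge.* Let $\rho$ be a pooled cut with nonnegative coefficients and $\rho_i>0$, vanishing at a point $V$ of edge $i$. Take the LP consisting of the bounds, $\rho$, and a stored slack $h$. Then $\rho$ and the slacks $s_j-K_j$, $j\ne i$, form a feasible basis with vertex $V$. If $h(V)\notin\mathbb Z$, then (2) gives the cut

$$\rho'=\lceil h_i/\rho_i\rceil\,\rho-h+(\text{an integer combination of } 1 \text{ and the } s_j,\ j\ne i). \tag{3}$$

By the first expression in (2), $\rho'$ has nonnegative coefficients and $-1<\rho'(V)<0$.

Hence *all cuts in this section have nonnegative coefficients*. A cut whose coefficients all vanish is a negative constant. It closes the node, and we stop whenever one appears.

**Lemma 3.1.** *Let $0<c\le1/2$.*

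1. *If $g\ne0$ and a slack of class $-g$ is stored, a reduced cut of class $g$ can be generated at cost at most 2.*
2. *A cut just generated at $V$, with some coefficient at least $c$, can be stored at cost $O(1/c)$ plus the distance from the corner to $V$. In particular, if its class $g$ has $\|g\|\ge c$, then $g$ can be made available at a cost of this order.*
3. *Let $h$ and a slack of class $-g$ be stored, with $g_i\ge c$. Suppose that $h_i/g_i\notin\mathbb Z$, or that $h_i=g_i$ and $[h]\ne g$. Then a cut of class $\lceil h_i/g_i\rceil g-[h]$ can be generated at cost $O(1/c)$, within distance 1 of the corner.*
4. *Let $t\ne0$, and suppose that a cut of class $\pm t$ has just been generated within distance 1 of the corner. At cost $O(1)$ we obtain a reduced cut of class $t$, or of class $-t$ in case $t_j>1/2$ throughout the support of $t$.*

**Proof:** 1. If the stored slack is an integer at $K$, then one of its coefficients is fractional, because its class is nonzero. Push the corresponding $s_j$ once. Now cut at the corner.

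2. Let $\rho_j\ge c$. Push until $K\ge V$ and $K_j\ge V_j+1/c$. Since $\rho(V)>-1$, the cut is now positive whenever $s\ge K$. If $\|g\|\ge c$, every form of class $\pm g$ with nonnegative coefficients has a coefficient at least $c$. So we store the cut, generate one of the opposite class by part 1, and store that too.

3. Let $\gamma$ be a reduced form of class $g$. We seek a point $V\ne K$ on edge $i$ with $\gamma(V)\in\mathbb Z$ and $h(V)\notin\mathbb Z$. The points of the edge where $\gamma$ is an integer are $1/g_i$ apart, and $h$ changes by $h_i/g_i$ from one to the next. If this ratio is fractional, one of the first two such points works. Otherwise $h-\gamma$ is constant along the edge and has nonzero class. After at most one push, as in part 1, this constant is fractional, and the first point works.

Push $s_i$ until $0<V_i-K_i\le1$. Then $0<\gamma(V)-\gamma(K)<1$, so the stored slack of class $-g$ gives the corner cut $\rho=\gamma-\gamma(V)$. Apply (3).

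4. Suppose first that $t$ has empty support. The given cut is either constant or has a coefficient at least 1. In the latter case we store it, and part 1 gives a constant cut.

Otherwise, replacing $t$ by $-t$ in the exceptional case, we may assume that $0<t_j\le1/2$ for some $j\ge1$. A cut of class $-t$ then has a coefficient at least $1/2$. We store it and apply part 1. A cut of class $t$ that is not reduced has a coefficient at least 1. We store it and use part 1 to obtain a cut of class $-t$, which is the previous case. □

**Lemma 3.2.** *Let $0<c\le 1/2$. Let $g\ne h$ be available classes whose supports intersect, with $\max\{\|g\|,\|h\|\}\ge c$. Then a cut of class $\pm(g-h)$ can be generated at cost $O(1/c)$, within distance 1 of the corner.*

**Proof:** Let $i$ be in both supports. By symmetry, assume $g_i\ge h_i$. The pair $(-h,-g)$ has the same difference and satisfies the same inequality.

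We claim that one of the two pairs, renamed $(g,h)$, has $g_i\ge c$ and $\max_{j\ge1}h_j\ge c$. If $h_i\ge c$, the first pair does. If $h_i<c$ and $\max_{j\ge1}(-g)_j\ge c$, the second does. In the remaining case $\|g\|<c$ and $g_i>1-c$. Then $\|h\|\ge c$, and the first pair works.

Generate and store a reduced cut of class $h$, and use it as the source in Lemma 3.1(3). The multiplier $\lceil h_i/g_i\rceil$ equals 1. □

Availability does not depend on the sign, so Lemma 3.2 also produces sums. By Lemma 3.1(2), a sum of norm at least $c$ becomes available in turn. A sum of small norm may be a deep cut that cannot be stored cheaply, and we must avoid such sums as intermediate results.

**Lemma 3.3.** *Let $0<c\le1/2$, and let $y$ be a multiple of a generator $e$ with $\|y\|\ge c$. At cost $O(L+1/c)$ we can make $y$ available or close the node.*

**Proof:** Suppose first that $e_j\in\{0,1/2\}$ for all $j\ge1$. If $2e=0$, then $y=e$. Otherwise $2e$ is nonzero with empty support, and Lemmas 3.2 and 3.1(4) close the node. So we may fix $i\ge1$ with $e_i\notin\{0,1/2\}$.

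Put $\eta=1/100$. We first make available a multiple $z$ of $e$ with

$$\|z_i\|\ge\eta\quad\text{and}\quad\|2z_i\|\ge\eta. \tag{4}$$

If $e$ itself fails (4), then after possibly replacing $e$ by $-e$, one of two cases occurs.

*Case 1: $e_i=1/2-\delta$ with $0<\delta<\eta/2$.* Store a reduced cut $h$ of class $-e$. Then $1<h_i/e_i<2$, so Lemma 3.1(3) produces the class $3e$. Its $i$-th coordinate is $1/2-3\delta$, so it can be made available. Repeat with $3e$ in place of $e$. Initially $\delta\ge1/(2D)$, so after $O(L)$ triplings the deviation lies in $[\eta/2,3\eta/2)$. Then (4) holds.

*Case 2: $e_i=\epsilon$ with $0<\epsilon<\eta$.* Store a reduced cut $h$ of class $-e$, and let $\gamma$ be a reduced form of class $e$. Along edge $i$, the integer values of $\gamma$ are $1/\epsilon$ apart. Put $\ell=2\log_2(1/\epsilon)$, so that $\ell\le2L$ and $\ell+1<1/\epsilon$. After at most $\ell+1$ pushes of $s_i$, the form $\gamma$ has no integer value on the initial closed segment of length $\ell$. The form $s_i-h-\gamma$ is an integer constant along the edge. Hence at each point of this segment at least one of $s_i$ and $h$ is fractional.

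We now generate, without further pushes, cuts $\rho$ of class $-qe$ with $\rho_i=1-q\epsilon$. The first is the corner cut with $q=1$. While $q\epsilon<\eta$, move to the point $V$ of the edge where the latest cut vanishes. It is less than 2 beyond the previous vertex. Apply (3) there, with a fractional source.

- The source $s_i-K_i$ has multiplier 2 and replaces $q$ by $2q$.
- For $q\ge2$, the source $h$ has multiplier 2 and replaces $q$ by $2q-1$.
- For $q=1$, the form $h-\rho$ is an integer constant, so the fractional source is $s_i-K_i$.

After $k\ge1$ steps we have $q>2^{k-1}$. There are therefore fewer than $\log_2(\eta/\epsilon)+2<\ell/2$ steps, and all vertices lie on the segment. At the end $\eta\le q\epsilon<2\eta$. Thus $z=qe$ satisfies (4), and Lemma 3.1(2) makes it available.

Now call a class $g$ *fit* if $\|g_i\|\ge\eta/2$. By (4), at most one of $g-z$, $g$ and $g+z$ is unfit. If two fit classes are available and their sum is fit, then the sum can be made available at cost $O(1)$.

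We claim that, for any given $1\le k<D$, all fit classes $ke+jz$ with $|j|\le2$ can be made available at cost $O(L)$. For $k=1$, make $2z$ available and add $e$ to $jz$ by Lemma 3.2. For $k\ge2$, write
$$ke+jz=\big(\lfloor k/2\rfloor e+(\lfloor j/2\rfloor+\theta)z\big)+\big(\lceil k/2\rceil e+(\lceil j/2\rceil-\theta)z\big),\qquad\theta\in\{-1,0,1\}.$$
Each summand is unfit for at most one $\theta$, so some $\theta$ makes both fit. The new multipliers of $z$ again lie in $[-2,2]$. Each level of this halving involves at most two values of $k$, which proves the claim.

Write $y=ke$ with $1\le k<D$. If $y$ is fit, we are done. Otherwise $y+z$ is fit, and we obtain $y=(y+z)-z$ at cost $O(1/c)$. □

We write $O_n(\cdot)$ for bounds whose constants depend only on $n$.

**Proposition 3.4.** *Let $t\in G$. At cost $O_n(L)$ we can close the node, or else write $t$ as a sum of nonzero classes $t^1,\dots,t^k$ with pairwise disjoint supports and generate a reduced cut for each of them. The cut for $t^l$ has class $t^l$, except that it has class $-t^l$ if $t^l_j>1/2$ throughout the support of $t^l$.*

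**Proof:** A nonzero generator with empty support closes the node by Lemma 3.1(1). Every other nonzero generator has a multiple $z$ with $\|z\|\ge1/3$. Write $t$ as a sum of multiples of the nonzero generators, and replace each term $y$ with $\|y\|<1/6$ by $z+(y-z)$. This expresses $t$ as a sum of at most $2n$ *pieces*, each a multiple of a generator with norm at least $1/6$. Make them all available by Lemma 3.3.

Put $N=4^{n+1}$ and $c=1/N!$. To *grow* a class is to add unused pieces to it one at a time, for as long as the support of some unused piece meets the support of the running sum.

Suppose first that the coordinates $y_j$, $j\ge1$, of all pieces have denominators below $N$. Then every sum of pieces has empty support or norm at least $c$. Grow any one piece, and call the result $t^1$. Lemma 3.2 carries out each addition, and each running sum with nonempty support becomes available.

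Otherwise some piece $y$ has a coordinate $y_i$, $i\ge1$, with denominator $q\ge N$. We choose a multiple $z$ of $y$ such that, for every sum $\sigma$ of a subset of the other pieces,
$$\|(z+\sigma)_i\|\ge c\quad\text{and}\quad\|(y-z+\sigma)_i\|\ge c.$$
This is possible because there are at most $4^n$ conditions, and each excludes at most $2cq+1\le3q/N$ of the $q$ values of $z_i$. Make $z$ and $y-z$ available by Lemma 3.3, and mark $y$ as used. Grow $z$ to $g$, and then grow $y-z$ to $g'$. All running sums have norm at least $c$, so they become available. Put $t^1=g+g'$. The supports of $g$ and $g'$ both contain $i$, so Lemma 3.2 applies to this last sum if it is nonzero.

In both cases the support of $t^1$ is disjoint from that of every unused piece. If $t^1=0$, discard it. Otherwise we have a cut of class $\pm t^1$, and Lemma 3.1(4) gives the required reduced cut. Repeat with the unused pieces. There are at most $2n$ repetitions, each of cost $O_n(L)$. □

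## 4 Branch-and-cut on an infeasible integer program

**Theorem 4.1.** *For every $n$ there is a constant $C_n$ such that every integer-infeasible instance of (1) has a BCGom proof of size at most*

$$C_n\,\big(m^{n+2}\log_2(2\Delta)\big)^{d}. \tag{5}$$

*For fixed $n$, such a proof can be constructed in polynomial time.*

The bound does not depend on $b^-$ or $b^+$. It also covers proofs of optimality: to show that $cx\le z$ for all integer solutions, add the integer row $c$ to $A$, with lower bound $z+1$.

**Proof:** We use induction on $d$. If $d=0$ and $P\neq\emptyset$, then $P$ is a fractional point, and one branching suffices.

Let $d\ge1$. We construct one path of pushes and cuts. The first child of each push has smaller dimension, and we refute it by induction, ignoring its pool. If the node on the path becomes empty, we close it. If it acquires a new fixed variable, we apply induction to it as well. The path has three phases. The first uses an integer $T=O_n(L)$ that is specified in the second.

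*Phase 1: making room at the vertices.*

**Lemma 4.2.** *With $O_n(m^{n+2}T)$ pushes we reach a polytope $P^*$ with the following property. Let $s_1,\dots,s_d$ be any feasible basis of bound slacks of $P^*$. Then every other nonconstant bound slack is at least $T$ at all points of $E$ with $0\le s_1,\dots,s_d\le T$.*

**Proof:** Push each nonconstant bound slack $\sigma_j$ exactly $R_j$ times, where the $R_j$ are independent and uniform in $\{0,\dots,R-1\}$. Consider a basis $B$, feasible or not, and another nonconstant slack $\sigma_i=\beta+\sum_{j\in B}\alpha_j\sigma_j$. After the pushes, the constant in this row is
$$\beta'=\beta-R_i+\sum_{j\in B}\alpha_jR_j.$$
Let $\mu=\max\{1,\max_j|\alpha_j|\}$. Varying the one term whose coefficient has absolute value $\mu$ shows that $|\beta'|<(d+1)\mu T$ with probability at most $(2(d+1)T+1)/R$. There are at most $(2m)^{d+1}$ pairs $(B,i)$. So for a suitable $R=O_n(m^{d+1}T)$, some outcome avoids all these events.

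If $B$ is feasible after the pushes, then $\beta'\ge0$, and hence $\beta'\ge(d+1)\mu T$. At the points in question the slack is at least $\beta'-d\mu T\ge T$. □

*Phase 2: generating thin slacks.* We need two classical facts.

- The flatness theorem [14; 16, Chap. 18]: there is a number $w$, depending only on $n$, such that every nonempty rational polytope in $\mathbb R^{n'}$, $1\le n'\le n$, without integer points has width at most $w$ along some nonzero integer vector.
- The integer Farkas lemma [16, Cor. 4.1a]: if a nonempty rational affine space has no integer point, then some form is a fractional constant on it.

For fixed $n$, both objects can be found in polynomial time.

Define $W_{k+1}=2\big(w+\sum_{l=1}^k(W_l+1)\big)$ for $k\ge0$. A *section of level $k$* is an affine space
$$H=\{x\in E\mid t_1=\kappa_1,\dots,t_k=\kappa_k\}$$
that meets $P^*$, where each $t_l$ is a form with $t_l>-1$ on $P^*$, and each $\kappa_l$ is an integer in $[0,W_l]$. A form is *settled* on $H$ if it is an integer constant there.

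**Lemma 4.3.** *Let $H$ be a section of level $k$. At cost $O_n(L)$ we can close the node or find a form $t_H$ such that*

1. *$t_H$ differs by an integer from a bound slack or a pooled cut;*
2. *$t_H$ is not settled on $H$;*
3. *$t_H>-1$ on $P^*$, and $t_H\le W_{k+1}$ on $P^*\cap H$.*

**Proof:** There is an unsettled form $q$ that varies by at most $w$ on $P^*\cap H$. If $H$ has no integer point, use the integer Farkas lemma. Otherwise $\dim H\ge1$, since $P^*$ has no integer point. Apply the flatness theorem in the affine lattice $H\cap\mathbb Z^n$. The resulting function extends to a form, because this lattice is a translate of a primitive sublattice of $\mathbb Z^n$.

Let $\beta$ be the minimum of $q$ on $P^*\cap H$. By LP duality there are real numbers $\theta_l$ with $q+\sum_l\theta_l(t_l-\kappa_l)\ge\beta$ on $P^*$. The form
$$q'=q+\sum_l\lceil\theta_l\rceil(t_l-\kappa_l)$$
agrees with $q$ on $H$. Since $t_l>-1$, we have $q'\ge\beta-\sum_l(\kappa_l+1)$ on $P^*$. Take a basis $s_1,\dots,s_d$ of $P^*$ that is optimal for minimizing $q'$. Then

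$$q'-\min_{P^*}q'=\sum_j\lambda_js_j,\qquad\lambda_j\ge0,\qquad\sum_j\lambda_js_j\le W_{k+1}/2\ \text{ on }P^*\cap H. \tag{6}$$

If some $s_j$ with $\lambda_j\ge1/2$ is unsettled, take $t_H=s_j$.

Otherwise apply Proposition 3.4 at this basis to $t=[q']$. Let $\tau^l$ be a reduced form of class $t^l$. As the supports are disjoint,
$$q'=\sum_l\tau^l+\sum_j\lfloor\lambda_j\rfloor s_j+\text{an integer}.$$
Hence some $\tau^l$ is unsettled. Its nonzero coefficients are of the form $\{\lambda_j\}$.

Up to an integer, the cut generated for $t^l$ is $\tau^l$. In the exceptional case it is $\sum s_j-\tau^l$, where the sum runs over the support of $t^l$, and all these $s_j$ are settled because $\lambda_j>1/2$. In either case the cut is unsettled and its $j$-th coefficient lies in $[0,\lambda_j]$. Add an integer so that its constant term lies in $(-1,0]$, and call the result $t_H$. Property 3 follows from (6). □

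Starting from $H=E$, apply Lemma 4.3 to $H$, and then recursively to each section $H\cap\{t_H=\kappa\}$ with $\kappa$ an integer. By property 2 the dimension drops at each level. By property 3 there are at most $W_{k+1}+1$ values of $\kappa$. We obtain a tree of $O_n(1)$ sections, all treated one after another on our path.

The total cost is $O_n(L)$, with a bound independent of $T$. Choose $T$ to exceed this bound by at least $2L$. Every vertex used then has coordinates in $[0,T]$ with respect to its basis of $P^*$, and no slack is pushed more than $T$ times. By Lemma 4.2, the vertex satisfies all current bounds. This justifies the assumption made in Section 3.

*Phase 3: lexicographic cutting.* Let $Q\subseteq P^*$ be the LP consisting of the current bounds and the cuts belonging to all the forms $t_H$. From now on, every new cut is added to $Q$.

Consider a section $H$ of our tree, and suppose that $(t_1,\dots,t_k)$ is lexicographically at most $(\kappa_1,\dots,\kappa_k)$ throughout $Q$. We *clear* $H$ as follows. While $Q\cap H\ne\emptyset$, take a lexicographically optimal basis of $Q$ for maximizing $(t_1,\dots,t_k,t_H)$. Its vertex lies in $H$, and the row of $t_H$ reads
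$$t_H+\sum_j\bar a_js_j=\beta,\qquad\beta=\max_{Q\cap H}t_H.$$

If $\beta$ is an integer, clear the section $H\cap\{t_H=\beta\}$ recursively. Its lexicographic hypothesis holds, and afterwards $t_H<\beta$ on $Q\cap H$.

If $\beta$ is fractional, property 1 lets us add the cut (2) from this row, which is
$$t_H+\sum_j\lfloor\bar a_j\rfloor s_j\le\lfloor\beta\rfloor.$$
The columns of the tableau are lexicographically nonnegative. So each $s_j$ whose column has a nonzero entry in the rows of $t_1,\dots,t_k$ vanishes on $Q\cap H$, and every other column has $\bar a_j\ge0$. Thus the cut forces $t_H\le\lfloor\beta\rfloor$ on $Q\cap H$.

Each iteration decreases $\lfloor\beta\rfloor+\lceil\beta\rceil$ or makes $Q\cap H$ empty. By property 3 there are $O_n(1)$ iterations. Clearing $E$ therefore makes $Q$ empty with $O_n(1)$ cuts.

*Size and running time.* Let $N_d$ be the largest size required in dimension at most $d$. The path has $O_n(m^{n+2}L)$ nodes, and $A$ is the same in all subproblems. Hence
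$$N_d\le O_n(m^{n+2}L)\,(1+N_{d-1}),$$
which gives (5).

Now fix $n$. The outcome in Lemma 4.2 can be found by conditional expectations, since each bad event involves only $d+1$ of the $R_j$. In the coordinates of its basis, each cut of Section 3 has coefficients of magnitude $O(L)$ and denominator at most $\Delta$. The remaining computations consist of arithmetic modulo $D$, linear programs, and the two classical facts, nested to a bounded depth. So the construction takes polynomial time. □

## 5 A decomposable knapsack problem

For $n\ge2$ and positive integers $a_0,a_1,\dots,a_n$, consider

$$P=\{x\in\mathbb R^n\mid ax=a_0,\ x\ge0\}. \tag{7}$$

With the redundant bounds $x_j\le a_0$, this is an instance of (1) with $m=n+1$, $d=n-1$ and $\Delta=\max_{j\ge 1}a_j$. If it is integer-infeasible, Theorem 4.1 gives a proof of size $O_n((\log2\Delta)^{n-1})$.

Let BCGMI be the method obtained by using GMI cuts in Step 4. Slacks of cuts are treated as continuous, so the source must be a fractional bound slack $h$. We allow any basis, feasible or not.

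The GMI cut is a split cut [4, Chap. 5]. More precisely, there is a form $\pi$, equal to $h$ plus an integer combination of the nonbasic bound slacks, and an integer $k$, such that the cut holds at every point of the LP outside the strip $k<\pi<k+1$. We count these strips by volume, in the manner of Dash et al. [8].

**Theorem 5.1.** *Every BCGMI proof for an integer-infeasible instance of (7) has size at least*

$$\frac{\omega}{n-1},\qquad\text{where}\quad\omega=\min_{1\le i\le n}\ \max_{1\le j\le n}\ \frac{a_0}{a_j}\left\|\frac{a_j}{a_i}\right\|. \tag{8}$$

**Proof:** Each branching and each cut has an associated open strip. A point of $P$ outside all these strips would satisfy the bounds and the pool along some path from the root to a leaf. This is impossible, so the strips cover $P$.

Branching on the equation itself gives a strip that misses $P$. Every other strip has an integer normal vector $\pi$ with $\pi_i=\pm1$ for some $i$. This is clear for branching. For a cut from the row of $x_i$, it holds because $x_i$ is fractional, so neither of its bound slacks is nonbasic.

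The vertices of $P$ lie on the coordinate axes, at distances $a_0/a_j$ from the origin. The width of $P$ along $\pi$ is therefore at least
$$\max_j\,a_0\left|\frac{\pi_i}{a_i}-\frac{\pi_j}{a_j}\right|\ \ge\ \max_j\frac{a_0}{a_j}\left\|\frac{a_j}{a_i}\right\|\ \ge\ \omega.$$
Assume $\omega>0$, as otherwise there is nothing to prove. The simplex $P$ has dimension $n-1$, and contains the cones joining any level set of $\pi$ in $P$ to a highest and a lowest vertex. Hence a strip contains at most a fraction $(n-1)/\omega$ of its volume. □

Now let $a=pM+r$, where $p\in\mathbb Z^n_{>0}$ and $r\in\mathbb Z^n$ are fixed, $r$ is not proportional to $p$, and $M$ is large. There are infeasible right-hand sides of order $M^2$ [1, 13]. To see this, let $\mu$ and $\nu$ be the largest and smallest of the ratios $r_j/p_j$, and put $k=\lfloor M/(2(\mu-\nu))\rfloor$. The open interval from $k(M+\mu)$ to $(k+1)(M+\nu)$ has length at least $M/2+\nu$. Any integer $a_0$ in it gives $k<px<k+1$ on $P$.

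**Corollary 5.2.** *Fix $p$ and $r$ as above, with $\gcd(p_1,\dots,p_n)=1$ and $p_i\ge2$ for all $i$. For integer-infeasible instances with $a_0=\Omega(M^2)$, every BCGMI proof has size $\Omega(M)$, while some BCGom proof has size $O((\log M)^{n-1})$.*

**Proof:** For each $i$ there is a $j$ such that $p_i$ does not divide $p_j$. As $M\to\infty$, the distance $\|a_j/a_i\|$ tends to $\|p_j/p_i\|\ge1/p_i$. Also $a_0/a_j=\Omega(M)$. Apply Theorems 5.1 and 4.1. □

## 6 Analysis of the bounds

The basic step of Section 3 can be seen on the instance $26x_1+49x_2=391$, for which [12] counts 48 B&B nodes. At the vertex $x_1=0$, the row of $x_2$ gives the cut
$$\rho=7-x_2=(26x_1-48)/49\ge0.$$
At the new vertex $x_1=24/13$, the row of $x_1$ gives
$$2\rho+1-x_1=(3x_1-47)/49\ge0.$$
The class has been doubled, from $26/49$ to $3/49$. The second cut is $x_1+2x_2\le15$, and it makes the LP empty. Two tableau rows have produced the thin direction $(1,2)$.

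For an explicit separation, take $a=(2M+1,\,3M+1)$ and the Frobenius number $a_0=a_1a_2-a_1-a_2$. Then $\omega=a_0M/(a_1a_2)>M-1$. So BCGMI needs at least $M$ nodes, while BCGom needs $O(\log M)$.

The condition $p_i\ge2$ in Corollary 5.2 matters. The instance
$$12223x_1+12224x_2+36672x_3=149389505$$
of [1] has $p=(1,1,3)$, and the lower bound of [12] for binary branching is almost $10^8$ nodes. The row of $x_1$ gives the single cut $x_2+3x_3\ge12222$, which already makes the LP empty. The GMI cut from that row does so too.

The branchings in our construction, and the exponent $d$ in (5), come from insisting on feasible bases and fractional sources. Without these requirements the same idea works in any dimension. Call an application of (2) to any basis and any source, fractional or not, an *unrestricted Gomory step*. A *Chvátal–Gomory refutation of length $N$* is a sequence of forms $q_1,\dots,q_N$ such that each $q_l$ exceeds $-1$ on $P\cap\{q_1,\dots,q_{l-1}\ge0\}$, and $P\cap\{q_1,\dots,q_N\ge0\}$ is empty.

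**Theorem 6.1.** *Suppose that the rows of $A$ have Euclidean norm at most $\alpha$, and that (1) has a Chvátal–Gomory refutation of length $N$. Then $O\big(n^3N(N\log2n+\log\alpha)\big)$ unrestricted Gomory steps, without branching, make the LP empty.*

**Proof:** Treat equations as pairs of inequalities, so that $E=\mathbb R^n$. Then only the zero class has empty support. We maintain a system that contains the bounds and implies $q_1,\dots,q_{l-1}\ge0$. If it is nonempty, take an optimal basis for minimizing $q_l$. Then $q_l=\beta+\sum\lambda_js_j$ with $\beta>-1$ and $\lambda\ge0$. Let $D$ be the absolute determinant of this basis, so that $D$ annihilates its group.

From any slack of class $g$, two steps at this basis give reduced cuts of classes $-g$ and $g$. If $g_i\ge h_i>0$, formula (3) applied to reduced cuts of classes $g$ and $h$ gives the class $g-h$. So two classes with intersecting supports can be added in $O(1)$ steps.

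Write $[q_l]=\sum_jk_j[x_j]$ with $0\le k_j<D$, and evaluate this sum by doubling and adding, one binary digit at a time. Keep the running value as a sum of at most $n$ classes with disjoint supports. To double it, double each term. To add a generator, grow it by the existing terms as in Proposition 3.4. This takes $O(n^2\log2D)$ steps.

Add to the system the reduced cuts $\tau^1,\dots,\tau^k$ generated at this basis for the final terms. Their constant terms are nonpositive, so
$$q_l-\sum_i\tau^i-\sum_j\lfloor\lambda_j\rfloor s_j$$
is an integer constant that is at least $\beta$, and hence nonnegative. The new system implies $q_l\ge0$.

Reduced cuts increase the largest norm of a normal vector by a factor of at most $n$. Thus $D\le(n^N\alpha)^n$ throughout, and the bound follows. □

## 7 Conclusions and Remarks

In fixed dimension, variable branching and Gomory fractional cuts from feasible tableaux give infeasibility proofs of polynomial size, when cuts may be dropped and reinstated. The exponential count of [12] does not survive this class of cuts. A count exponential in the input length does survive GMI cuts with continuous slacks. The integrality of the slack of a cut can therefore be worth far more than the strength of the cut.

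Several questions remain. Our constant $C_n$ is very large, and we have not tried to reduce it. We do not know whether a polynomial bound holds for feasible bases when no cut may be dropped, or when branching is forbidden. Nor do we know whether the exponent in (5) can be made independent of $d$. Finally, our choices of bases and rows are dictated by thin directions computed in advance. It would be useful to find a selection rule that achieves a polynomial bound without basis reduction.

## References

[1] K. Aardal and A. K. Lenstra. Hard equality constrained integer knapsacks. *Mathematics of Operations Research*, 29(3):724–738, 2004.

[2] A. Basu, M. Conforti, M. Di Summa, and H. Jiang. Complexity of branch-and-bound and cutting planes in mixed-integer optimization, I and II. arXiv:2003.05023 and arXiv:2011.05474, 2020.

[3] A. Bhardwaj and V. Narayanan. Split cuts in fixed integer dimensions. arXiv:2611.02169, 2026.

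[4] M. Conforti, G. Cornuéjols, and G. Zambelli. *Integer Programming*. Springer, 2014.

[5] W. Cook, C. R. Coullard, and Gy. Turán. On the complexity of cutting-plane proofs. *Discrete Applied Mathematics*, 18:25–38, 1987.

[6] G. Cornuéjols and Y. Li. Elementary closures for integer programs. *Operations Research Letters*, 28:1–8, 2001.

[7] D. Dadush and S. Tiwari. On the complexity of branching proofs. arXiv:2006.04124, 2020.

[8] S. Dash, N. B. Dobbs, O. Günlük, T. J. Nowicki, and G. M. Świrszcz. Lattice-free sets, multi-branch split disjunctions, and mixed-integer programming. *Mathematical Programming*, 145:483–508, 2014.

[9] M. Gläser and M. E. Pfetsch. Sub-exponential lower bounds for branch-and-bound with general disjunctions via interpolation. arXiv:2308.04320, 2023.

[10] R. E. Gomory. Outline of an algorithm for integer solutions to linear programs. *Bulletin of the American Mathematical Society*, 64:275–278, 1958.

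[11] R. E. Gomory. An algorithm for integer solutions to linear programs. In *Recent Advances in Mathematical Programming*, pages 269–302. McGraw-Hill, 1963.

[12] B. Krishnamoorthy. Bounds on the size of branch-and-bound proofs for integer knapsacks. *Operations Research Letters*, 36(1):19–25, 2008.

[13] B. Krishnamoorthy and G. Pataki. Column basis reduction and decomposable knapsack problems. *Discrete Optimization*, 6(3):242–270, 2009.

[14] H. W. Lenstra, Jr. Integer programming with a fixed number of variables. *Mathematics of Operations Research*, 8(4):538–548, 1983.

[15] G. T. Martin. An accelerated Euclidean algorithm for integer linear programming. In *Recent Advances in Mathematical Programming*, pages 311–317. McGraw-Hill, 1963.

[16] A. Schrijver. *Theory of Linear and Integer Programming*. Wiley, 1986.

[17] Pivot-rule-agnostic finite Gomory methods for pure- and mixed-integer linear optimization. arXiv:2612.37582, 2026.
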